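# Decentralized Reachability: The Maximal Safe Set of a Team That Infers Constraints from Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that hold private constraints and cannot exchange messages must learn those constraints from each other's motion. This paper determines the largest set of initial states from which such a team can stay safe with a positive margin. We allow nonlinear dynamics, input limits, private sensors, and a bounded convex disturbance that can hide the agents' actions. We assume a finite horizon, finitely many possible environments, a commonly observed state, and arbitrarily fast sampling. The set is given by the least supersolution of a finite triangular system of Hamilton–Jacobi inequalities on the physical state space, and a decentralized safety filter attains it. For teams with additive inputs and static private knowledge, we then ask when it is optimal to infer first and filter afterwards. This holds, with an explicit quorum formula, when the input and disturbance sets are multiples of one origin-symmetric zonoid. Among origin-symmetric polytopes, only zonotopes have this property for all teams. In general it fails: an agent whose every action can be cancelled by the disturbance may still keep its team safe by demonstrating continually.

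## I. Introduction

Teams of robots carry loads, hold formations, and explore spaces that no member sees completely. A centralized controller can pool their observations, and Hamilton–Jacobi (HJ) reachability then describes exactly which states can be kept safe [2], [3]. Without communication, one robot's knowledge reaches the others only through its effect on the motion. This leads to a basic question: *from which states can such a team be kept safe by any method at all?*

Nguyen, Li, Qu, and Tomlin [1] recently showed how to recover a quadratic obstacle constraint from the correction made by a control barrier function safety filter. Their agents observe actions exactly, take turns demonstrating, and inflate obstacles by the formation distance. Their analysis concerns sufficient conditions for this one architecture. It does not say how much safety is lost, or what is possible when a disturbance can imitate a demonstration.

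In this work, we characterize the optimum over all sample-and-hold strategies for a finite horizon, a finite set of environments, and a commonly observed state. The main observation is that *to keep several environments indistinguishable, the disturbance must produce a velocity that is possible in all of them.* It must therefore either reveal information or give up part of its authority. An intersection of velocity sets inside the Hamiltonian captures this tradeoff exactly.

We make the following contributions:

1. An HJ characterization of the maximal safe set, and a decentralized filter that attains it as the sampling period tends to zero (Theorem IV.5). If each agent can always make its action visible, the lack of communication costs nothing in this limit (Corollary IV.6).
2. For additive inputs and static private knowledge, a criterion for inferring first and filtering afterwards to be optimal on every task. It is also necessary if the team can overpower the disturbance in some direction (Theorem V.2).
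3. In the same setting, a quorum formula for actuators and disturbances that are multiples of a common symmetric zonoid, valid also for compact families of environments (Theorem VI.1). It fails for some team built on any symmetric polytope that is not a zonotope (Theorem VI.2).

## II. Related Work

### A. Inferring constraints from actions

Constraints can be learned offline from demonstrations [4]. Qadri et al. [5] relate the output of inverse constraint learning to a backward reachable tube. Online inference between teammates is studied in [1], [6], [7], with assigned roles. Losey et al. [7] show for linear feedback teams that fast role switching approximates centralized behavior. Encoding private data in actions is an older idea [8]. Corollary IV.6 is a worst-case version of this principle, but our main interest is the regime where such encoding fails.

### B. Reachability and safety filters

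Classical reachability treats one controller playing against a disturbance [2], [3]. The closest work on hidden information is by Verma and Del Vecchio [9], who attach a capture set to each set of possible hidden modes for a single controller. Coupled value functions also arise in multi-target tasks [10]. Recent communication-free filters give sufficient conditions for collision avoidance [11]. None of these characterizes what several differently informed controllers can achieve.

### C. Teams with asymmetric information

We take the notion of a prescription from the common-information approach [12]. Its worst-case versions [13], [14] give discrete-time dynamic programs, and our recursion (6) is of that type. Differential games with asymmetric information [15] concern information held by opponents. Our proofs use stable bridges [16], the penalization argument behind multidirectional mean value inequalities [17], and relaxed limits [18]. To our knowledge, the continuous-time characterization for teams and the separation results are new.

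## III. Problem Formulation

Consider $N$ agents with joint state $x\in\mathbb R^n$ over a horizon $[0,T]$. Write $z=(t,x)$ and $E=[0,T]\times\mathbb R^n$. Agent $i$ chooses $u^i$ in a nonempty set $U_i$, and $u=(u^1,\dots,u^N)$. An unknown *environment* $\theta\in\Theta$ is fixed at the start. The dynamics are

$$\dot x\in\Phi_\theta(x,u),\tag{1}$$

where the disturbance selects the velocity.

### A. Private Constraints

The team must maintain $h_\theta(t,x)\ge0$. This function can combine static obstacles, moving obstacles, and formation constraints. For $F\subseteq\Theta$, let $h_F=\inf_{\theta\in F}h_\theta$.

All agents know the model and the initial state $x_0$, and all observe $x(t)$. Agent $i$ also receives a private *reading* $s^i_\theta(t,x(t))$ in a metric space. A constant reading models prior knowledge. A state-dependent reading can model limited sensing range.

**Assumption III.1 (Regularity).** The set $\Theta$ is finite. Each $h_\theta$ is bounded and continuous, and each $s^i_\theta$ is continuous. Each $\Phi_\theta(\cdot,u)$ has a closed graph and nonempty convex values in $M\mathbb B$, where $\mathbb B$ is the closed unit ball.

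Solutions of (1) then exist for constant inputs [19]. Moreover, for every $\varepsilon>0$,

$$\Phi_\theta(x',u)\subseteq\Phi_\theta(x,u)+\varepsilon\mathbb B\quad\text{for all $x'$ near $x$.}\tag{2}$$

The right side is closed and convex, so it also contains averages of these velocities. Unbounded constraints can be truncated outside the reachable set.

**Running Example:** Two agents push a load in the plane:

$$\dot x=u^1+u^2+d,\qquad u^1\in\{0\}\times[-4,4],\quad u^2\in[-4,4]^2,\quad \|d\|\le5.$$

One of two walls is present, with $h_\theta=x_1+\theta x_2$ and $\theta=\pm1$. Only agent 1 knows which. The disturbance $d=-u^1$ erases everything agent 1 does, so no protocol can guarantee the delivery of even one bit.

### B. Decentralized Safety Problem

A *strategy* has finitely many decision times $0=t_0<t_1<\cdots<T$. At $t_k$, each agent selects an input using the state history and its own readings on $[0,t_k]$. It holds that input until the next decision time, or until $T$. The strategy *guarantees* $c$ if $h_\theta(t,x(t))\ge c$ for every environment, resulting trajectory, and time.

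**Problem.** Find the supremum $\mathcal V(x_0)$ of the margins that can be guaranteed. The *maximal safe set* is $\{x_0:\mathcal V(x_0)>0\}$.

## IV. The Maximal Safe Set

We first introduce the HJ system. We then bound every strategy by its supersolutions and construct a filter that meets the bound.

### A. The Hamilton–Jacobi System

An *information state* $I=(F,\sim_1,\dots,\sim_N)$ consists of a nonempty set $F\subseteq\Theta$ and $N$ equivalence relations on $F$. It means that the environment is publicly known to lie in $F$, and that agent $i$ knows its $\sim_i$-class. The problem can be started from any pair $(z,I)$ with this initial knowledge.

Write $J\preceq I$ if the set and relations of $J$ are contained in those of $I$, and $J\prec I$ if also $J\ne I$. Let $I_F$ be the state in which all of $F$ is equivalent for every agent. The original problem starts from $I_\Theta$.

A *prescription* for $I$ is a map $a:F\to\prod_iU_i$ whose component $a^i$ is constant on $\sim_i$-classes. The sensors reveal nothing new on the closed set

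$$\Sigma_I=\{z\in E: s^i_\theta(z)=s^i_{\theta'}(z)\text{ whenever }\theta\sim_i\theta'\}.$$

The velocities that reveal nothing, and the associated Hamiltonian, are

$$\Phi_I(z,a)=\begin{cases}\bigcap_{\theta\in F}\Phi_\theta(x,a(\theta)),&z\in\Sigma_I,\\ \emptyset,&z\notin\Sigma_I,\end{cases}\tag{3}$$

$$H_I(z,p)=\sup_a\ \inf_{v\in\Phi_I(z,a)}p\cdot v,\qquad \inf\emptyset=+\infty.\tag{4}$$

For a family of functions $W=(W_I)$, put $\psi_I=\min\{h_F,\min_{J\prec I}W_J\}$. Our system is

$$\min\{\psi_I-W_I,\ \partial_tW_I+H_I(z,\nabla_xW_I)\}=0,\qquad W_I(T,\cdot)=h_F(T,\cdot).\tag{5}$$

It is triangular because the equation for $I$ refers only to smaller information states. With one environment, it is the usual variational inequality of reachability. Since $H_I$ can be discontinuous or infinite, we interpret (5) through its least supersolution.

**Definition IV.1 (Supersolution).** A family of bounded lower semicontinuous functions $W_I:E\to\mathbb R$ is a *supersolution* if, for every $I$:

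- **(S1)** $W_I(T,\cdot)\ge h_F(T,\cdot)$.
- **(S2)** Suppose $t<T$, $W_I(z)<\psi_I(z)$, and $W_I-\varphi$ has a local minimum at $z$ relative to $E$, with $\varphi\in C^1$. Then, for every prescription $a$, some $v\in\Phi_I(z,a)$ satisfies $\nabla\varphi(z)\cdot(1,v)\le0$.

The conclusion of (S2) is equivalent to $\partial_t\varphi+H_I(z,\nabla_x\varphi)\le0$.

### B. What the Disturbance Can Hide

**Lemma IV.2 (Masking).** *Let $W$ be a supersolution and $a$ a prescription for $I$. Suppose $z_0=(t_0,x(t_0))$ satisfies $W_I(z_0)\le c<\psi_I(z_0)$, and let $t_0<t_1\le T$. There are $\tau\in(t_0,t_1]$ and a Lipschitz path $z(t)=(t,x(t))$ from $z_0$ such that*

$$z(t)\in\Sigma_I,\qquad W_I(z(t))\le c,\qquad \dot x(t)\in\Phi_I(z(t),a)\ \text{ a.e.}$$

*on $[t_0,\tau]$, and either $\tau=t_1$ or $\psi_I(z(\tau))\le c$. In particular, $\Phi_I(z_0,a)\neq\emptyset$.*

*Proof.* We first construct one step of length $\delta$. Put $r=(M+2)\delta$. Suppose that $\bar z=(\bar t,\bar x)$ has $\bar t+\delta\le T$ and $W_I(\bar z)\le c$, and that $\psi_I>c$ on $B=\{z\in E:\|z-\bar z\|\le r\}$. Let $Y$ be the closed convex hull of $\bigcup_{z\in B}\Phi_I(z,a)$, and define the closed convex cone

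$$\Gamma=\{0\}\cup\{\lambda(1,v):\lambda\ge0,\ v\in Y\}.$$

Let $z_k$ minimize $W_I-\varphi_k$ over $B\cap\{t\le\bar t+\delta\}$, where

$$\varphi_k(z)=(t-\bar t)/k-k\operatorname{dist}(z-\bar z,\Gamma)^2.$$

Comparison with $\bar z$ gives $W_I(z_k)\le c+\delta/k$ and $\operatorname{dist}(z_k-\bar z,\Gamma)\to0$. For large $k$, we therefore have $\|z_k-\bar z\|<r$. We also have $W_I(z_k)<\psi_I(z_k)$, because the lower semicontinuous function $\psi_I$ attains its minimum on $B$.

The squared distance to $\Gamma$ is $C^1$, with gradient in the polar cone. Hence $\nabla\varphi_k\cdot(1,v)\ge1/k$ for every $v\in Y$. This contradicts (S2) unless $z_k$ has time coordinate $\bar t+\delta$. A limit point of $z_k$ thus gives

$$v\in Y\quad\text{with}\quad W_I(\bar z+\delta(1,v))\le c.$$

In particular, $Y$ is nonempty and $B$ meets $\Sigma_I$.

Now take $\delta=(t_1-t_0)/j$ and iterate from $z_0$. Stop at $t_1$, or at the first node within distance $r$ of the closed set $\{\psi_I\le c\}$. The resulting polygonal paths are $M$-Lipschitz in $x$. Along a subsequence $j\to\infty$, they converge uniformly and their stopping times converge to some $\tau$. We have $\tau>t_0$, since $z_0$ is at positive distance from $\{\psi_I\le c\}$.

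The sets $\Sigma_I$, $\{W_I\le c\}$, and $\{\psi_I\le c\}$ are closed, which gives the claims about the path and its endpoint. Applying (2) to difference quotients gives $\dot x\in\Phi_\theta(x,a(\theta))$ almost everywhere, for each $\theta\in F$. The last claim follows because $\Phi_I(\cdot,a)$ is bounded and has a closed graph. ∎

**Proposition IV.3 (Upper Bound).** *If $W$ is a supersolution, no strategy started from $(z,I)$ guarantees more than $W_I(z)$.*

*Proof.* Fix a strategy and set $c=W_I(z)$. We build a path while keeping a current state $J\preceq I$, initially $I$, with three properties:

1. $W_J\le c$ at the current point.
2. The path so far is a closed-loop trajectory in every environment of $J$.
3. Environments equivalent for agent $i$ in $J$ have given that agent the same initial knowledge and the same past readings.

Suppose $\psi_J\le c$ at the current point. If $h_\theta\le c$ for some environment of $J$, property 2 finishes the proof. Otherwise, replace $J$ by some $J'\prec J$ with $W_{J'}\le c$. This preserves all three properties.

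After finitely many replacements, we may assume $W_J\le c<\psi_J$. By (S1), the current time is less than $T$. By Lemma IV.2, the current point lies in $\Sigma_J$, so property 3 extends to the current readings. The inputs that the strategy holds until the next decision time therefore form a prescription for $J$. Extend the path with Lemma IV.2, which again preserves the properties.

Each extension reaches the next decision time or $T$, or ends with $\psi_J\le c$. There are finitely many decision times and information states. The construction must therefore end with $h_\theta\le c$ on a closed-loop trajectory for $\theta$. ∎

### C. Decentralized Inference and Filtering

Fix a sampling period $\Delta$. Our filter uses only sampled measurements and tolerates small errors. At decision times, the agents observe a common estimate $\hat x$ with $\|\hat x-x\|\le\Delta^2$. Each private reading may also be wrong by $\Delta^2$.

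At $z=(t,\hat x)$, link two elements of $\Theta$ if they could produce the same reading for agent $i$. The agent's reading identifies the connected component containing the true environment. Let $I[z]$ be obtained by intersecting each $\sim_i$ with this partition into components. Note that $I[z][z]=I[z]$.

Put $t^+=\min\{t+\Delta,T\}$. An *outcome* of a prescription $a$ for $I[z]$ consists of:

- an environment $\theta\in F$;
- a solution of $\dot\xi\in\Phi_\theta(\xi,a(\theta))$ on $[t,t^+]$ with $\|\xi(t)-\hat x\|\le\Delta^2$;
- a point $z^+=(t^+,\hat x^+)$ with $\|\hat x^+-\xi(t^+)\|\le\Delta^2$.

Let $I^+$ be the restriction of $I[z]$ to the environments that have an outcome with this same $z^+$. Define $Q^\Delta_I(T,\cdot)=h_F(T,\cdot)$ and, for every $t<T$,

$$Q^\Delta_I(z)=\sup_a\ \inf_{\text{outcomes}}\ \min\Big\{\min_{s\in[t,t^+]}h_\theta(s,\xi(s)),\ Q^\Delta_{I^+}(z^+)\Big\}.\tag{6}$$

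Call $a$ *$c$-safe* if its infimum in (6) exceeds $c$.

> **Algorithm 1: Decentralized Safety Filter with Inference**
>
> **Require:** a starting pair $(z,I)$ and a margin $c<Q^\Delta_I(z)$.
>
> **While** $t<T$:
> 1. *Sense.* Set $I\gets I[z]$. Each agent updates its own class from its reading.
> 2. *Filter.* Select a $c$-safe prescription $a$ by a rule common to all agents, for example one that stays near a nominal plan.
> 3. *Act.* Agent $i$ applies the value of $a^i$ on its class until $t^+$.
> 4. *Infer.* Observe $z^+$ and set $(z,I)\gets(z^+,I^+)$.

All agents compute the same $I$, and the true environment is never discarded. By (6), each step maintains both $h_\theta>c$ and $Q^\Delta_I(z)>c$. The algorithm is therefore always feasible and guarantees $c$.

Define the bounded lower semicontinuous functions

$$V_I(z)=\liminf_{\Delta\to0,\ z'\to z}Q^\Delta_I(z'),\tag{7}$$

where $z'=z$ is allowed.

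**Proposition IV.4 (Limit of the Filter).** *The family $V$ is a supersolution.*

*Proof.* Any sequence of outcomes from $(t,\hat x)$ stays within $M(T-t)+O(\Delta)$ of $\hat x$. Continuity of the constraints then gives (S1).

For (S2), let $z$, $\varphi$, and $a$ be as in Definition IV.1. Subtracting $\|\cdot-z\|^2$ from $\varphi$ makes the minimum strict on a small closed ball in $E$. Take $\Delta_j\to0$ realizing (7), and write $Q^j=Q^{\Delta_j}$. Let $z_j$ minimize $Q^j_I-\varphi$ on the ball up to an error $\Delta_j^2$. Strictness gives $z_j\to z$ and $Q^j_I(z_j)\to V_I(z)$.

Since $V_I(z)<\psi_I(z)$, there is $\varepsilon>0$ such that, near $z$ and for large $j$,

$$h_F>V_I(z)+\varepsilon,\qquad Q^j_J>V_I(z)+\varepsilon\quad\text{for all }J\prec I.\tag{8}$$

We have $Q^j_I(z_j)=Q^j_{I[z_j]}(z_j)$, so (8) forces $I[z_j]=I$. Thus any $\theta\sim_i\theta'$ are joined at $z_j$ by a chain of at most $|\Theta|$ links. Letting $j\to\infty$ gives $s^i_\theta(z)=s^i_{\theta'}(z)$. Hence $z\in\Sigma_I$.

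The prescription $a$ is available at $z_j$. It therefore has an outcome for which the minimum in (6) is at most $Q^j_I(z_j)+\Delta_j^2$. By (8), this outcome satisfies

$$I^+=I,\qquad Q^j_I(z_j^+)\le Q^j_I(z_j)+\Delta_j^2.$$

The choice of $z_j$ now gives $\varphi(z_j^+)-\varphi(z_j)\le2\Delta_j^2$.

Write $z_j^+=z_j+\Delta_j(1,v_j)$. Because $I^+=I$, for every $\theta\in F$ the vector $v_j$ is within $2\Delta_j$ of the mean velocity of a solution in environment $\theta$. By (2), any limit point $v$ of $v_j$ lies in $\Phi_I(z,a)$. Dividing the inequality for $\varphi$ by $\Delta_j$ gives $\nabla\varphi(z)\cdot(1,v)\le0$. ∎

### D. Exact Characterization

**Theorem IV.5 (Maximal Safe Set).** *Under Assumption III.1, $V$ is the least supersolution of (5), $Q^\Delta\to V$ pointwise, and*

$$\mathcal V(x_0)=V_{I_\Theta}(0,x_0).$$

*For every $c<\mathcal V(x_0)$ and all sufficiently small $\Delta$, Algorithm 1 guarantees $c$, even with the measurement errors of Section IV-C.*

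*Proof.* With exact measurements, Algorithm 1 is a strategy. Proposition IV.3 therefore gives $Q^\Delta_I\le W_I$ for every supersolution $W$, and so

$$V_I(z)\le\liminf_{\Delta\to0}Q^\Delta_I(z)\le\limsup_{\Delta\to0}Q^\Delta_I(z)\le W_I(z).$$

By Proposition IV.4, we may take $W=V$. This proves minimality and convergence. Algorithm 1 then guarantees every $c<V_{I_\Theta}(0,x_0)$ for small $\Delta$, and Proposition IV.3 excludes every larger margin. ∎

Call agent $i$ *audible* if, for all $x,\theta,\theta'$, there are joint inputs $u,u'$ differing only in component $i$ with $\Phi_\theta(x,u)\cap\Phi_{\theta'}(x,u')=\emptyset$. Undisturbed double integrators, the continuous-time version of the agents in [1], are audible.

**Corollary IV.6 (No Loss for Audible Teams).** *Under Assumption III.1, if every agent is audible, then $\mathcal V$ equals the value for a single controller that reads all sensors and chooses all inputs.*

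*Proof.* The single controller can imitate the team, so its value is at least $\mathcal V$.

For the reverse inequality, let $J$ have some pair $\theta\not\sim_i\theta'$, and fix $z$. Prescribing $u$ on the class of $\theta$ and $u'$ elsewhere makes $\Phi_J(z,a)$ empty. Lemma IV.2 and (S1) then give $V_J\ge\psi_J$. Induction over $J\prec I_F$ yields

$$\psi_{I_F}\ge\min\Big\{h_F,\min_{G\subsetneq F}V_{I_G}\Big\}.\tag{9}$$

An information state of the single controller is a pair $(F,\sim)$. Let $W_{(F,\sim)}$ be the minimum of $V_{I_G}$ over the classes $G$ of $\sim$. Then (S1) holds. If there are several classes, $W_{(F,\sim)}$ is at least its own $\psi$, so (S2) is vacuous. If there is one class, the Hamiltonian is $H_{I_F}$, and (S2) follows from (9). Thus $W$ is a supersolution for the single controller, and Proposition IV.3 bounds its value by $V_{I_\Theta}(0,x_0)$. ∎

*Remark IV.7 (Continuous parameters).* Suppose the dynamics do not depend on $\theta$, and $\theta$ lists obstacle parameters in a product of compact sets. Suppose also that each agent knows a fixed subset of these parameters and that $h$ is jointly continuous. Each agent can round its parameters to common finite nets. A strategy for the nets then works for $\Theta$, with a loss that vanishes as the nets are refined. Restricting $\Theta$ to the nets can only increase the value. Hence $\mathcal V$ is the limit of the values given by Theorem IV.5.

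## V. Separating Inference from Filtering

Algorithm 1 uses private knowledge throughout the task. We now ask when a short initial inference phase is enough.

### A. Additive Teams

From here on, the readings $s^i_\theta$ are constant in $(t,x)$, and

$$\dot x=f(x)+g(x)w,\qquad w\in u^1+\dots+u^N+D.\tag{10}$$

The sets $U_i,D\subset\mathbb R^m$ are nonempty and compact, and $D$ is convex. The maps $f,g$ are bounded and continuous, and $g(x)$ is injective. The agents can thus recover the net input $w$ from the motion. A *team* specifies $U_i$, $D$, $\Theta$, and the readings. A *task* specifies $f,g,h,T,x_0$.

For $F\subseteq\Theta$, let $J_F$ be the information state in which $\theta\sim_i\theta'$ exactly when $s^i_\theta=s^i_{\theta'}$. For a prescription $a$ for $J_F$, put $\bar a=\sum_ia^i$ and

$$A_F(a)=\bigcap_{\theta\in F}(\bar a(\theta)+D),\qquad \eta_F(q)=\sup_a\inf_{w\in A_F(a)}q\cdot w.$$

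Then $H_{J_F}(z,p)=p\cdot f(x)+\eta_F(g(x)^\top p)$. Call a nonempty set $F$ *confusable* if $A_F(a)\neq\emptyset$ for every $a$.

Write $\sigma_K(q)=\max_{v\in K}q\cdot v$. Constant prescriptions give $\eta_F\ge\eta$, where

$$\eta(q)=\sum_i\sigma_{U_i}(q)-\sigma_D(-q)$$

is the corresponding quantity for a centralized controller.

Let $C_F$ be the function $V$ for the problem with a single environment and the constraint $h_F$. This is the ordinary reachability value for obeying all constraints in $F$ at once. Define

$$\mathcal S(x_0)=\min_{F\text{ confusable}}C_F(0,x_0).$$

**Proposition V.1 (Infer, Then Filter).** *For finite $\Theta$, every margin below $\mathcal S(x_0)$ is guaranteed by a strategy that uses private readings during at most $|\Theta|-1$ arbitrarily short initial periods. In particular, $\mathcal V\ge\mathcal S$.*

*Proof.* Start with $F=\Theta$. While $F$ is not confusable, hold a prescription with $A_F(a)=\emptyset$ for one period $\Delta$. Delete each $\theta$ for which $w(t)\notin\bar a(\theta)+D$ on a set of positive measure. This removes at least one environment and never the true one.

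Once $F$ is confusable, run Algorithm 1 for the single constraint $h_F$. The inference phase ends within $O(|\Theta|\Delta)$ of $(0,x_0)$. By (7), the second phase guarantees $C_F(0,x_0)-o(1)$ as $\Delta\to0$. During the first phase,

$$h_\theta\ge h_\theta(0,x_0)-o(1)\ge C_{\{\theta\}}(0,x_0)-o(1),$$

and singletons are confusable. ∎

### B. The Separation Criterion

We say the team can *overpower the disturbance* if $\eta(e)+\eta(-e)>0$ for some $e\in\mathbb R^m$. Equivalently, $\sum_iU_i$ is wider than $D$ in some direction.

**Theorem V.2 (Separation Criterion).** *Fix an additive team with finite $\Theta$.*

1. *If $\eta_F=\eta$ for every confusable $F$, then $\mathcal V=\mathcal S$ on every task.*
2. *If $\eta_F\ne\eta$ for some confusable $F$ and the team can overpower the disturbance, then $\mathcal V>\mathcal S$ on some task with $\dot x=w$.*

*Proof.* For part 1, fix a confusable $F$. Set $W_I=C_F$ for $I\succeq J_F$, and $W_I=\sup_{\theta,z}|h_\theta(z)|$ otherwise. Then (S1) holds, and (S2) is vacuous unless $I=J_F$. For that state, $\psi_I=h_F$ and the Hamiltonian is the one that defines $C_F$. Thus $W$ is a supersolution and $\mathcal V(x_0)\le C_F(0,x_0)$. Proposition V.1 completes this part.

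For part 2, choose $a$ and $q$ with

$$\beta:=\min_{w\in A_F(a)}q\cdot w>\eta(q).$$

We build a task on which eliminating any environment of $F$ opens an escape route. Put

$$b=\tfrac12(\eta(e)+\eta(-e))>0,\qquad y=e\cdot x-\tfrac12(\eta(e)-\eta(-e))\,t.$$

The team can force either $\dot y\ge b$ or $\dot y\le-b$. Take $x_0=0$ and $T=1+2\varepsilon/b\le2$. The number $R=2M\|q\|$ bounds $|q\cdot x|$ on the reachable set.

For $\theta\in F$, choose smooth $\varepsilon$-periodic functions $\chi_\theta:\mathbb R\to[0,1]$ with disjoint supports, each equal to one on some interval. Define

$$h_\theta(t,x)=\max\Big\{q\cdot x,\ R\Big(2\sum_{\theta'\in F\setminus\{\theta\}}\chi_{\theta'}(y)-1\Big)\Big\}+L(T-t).$$

Here $L$ is large enough that $h_\theta$ is nonincreasing along all trajectories. Set $h_\theta=R$ for $\theta\notin F$.

At most one $\chi_\theta$ is nonzero at any point, so $h_F(T,x)=q\cdot x$ on the reachable set. A constant disturbance enforces $q\cdot\dot x\le\eta(q)$. Hence $\mathcal S(0)\le T\eta(q)$.

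Now let the team hold $a$ on $[0,1]$, with arbitrary inputs for readings that do not occur in $F$. There are two cases.

- If $w(t)\in A_F(a)$ almost everywhere, then $q\cdot x(T)\ge\beta-M\|q\|(T-1)$.
- Otherwise, all agents can name the same false environment $\theta'\in F$. Sampling fast enough, they steer $y$ into an interval where $\chi_{\theta'}=1$ and keep it there until $T$. The margin is then at least $R\ge\beta$.

Thus $\mathcal V(0)\ge\beta-M\|q\|(T-1)$, which exceeds $T\eta(q)$ for small $\varepsilon$. ∎

### C. A Single Demonstrator

Suppose agent 1 knows $\theta$ and the others know nothing. If $K=\bigcap_{u\in U_1}(u+D)$ is nonempty, the disturbance can conceal every action of agent 1. Its knowledge need not be worthless.

**Corollary V.3 (Value of a Maskable Demonstrator).** *In this setting, suppose $U_1$ is convex, $K\ne\emptyset$, and the team can overpower the disturbance. Then $\mathcal V=C_\Theta(0,\cdot)$ for every finite $\Theta$ and every task if and only if $D=K'+(-U_1)$ for some compact convex set $K'$.*

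*Proof.* Every $A_F(a)$ contains a translate of $K$. All sets are therefore confusable, and $\mathcal S=C_\Theta(0,\cdot)$. Let $a^1$ list longer and longer initial segments of a dense sequence in $U_1$. The compact sets $\bigcap_\theta(a^1(\theta)+D)$ decrease to $K$. Taking the supremum over finite sets $F$ of all sizes gives

$$\sup_F\eta_F(q)=\sum_{i>1}\sigma_{U_i}(q)-\sigma_K(-q).$$

This equals $\eta(q)$ for all $q$ exactly when $D=K+(-U_1)$. Any $K'$ as in the statement lies in $K$, and $K+(-U_1)\subseteq D$ always holds. The two decompositions are therefore equivalent, and Theorem V.2 applies. ∎

In dimension at least two, a Euclidean ball has no such decomposition with $U_1$ a polytope other than a point. Under the corollary's hypotheses, a demonstrator with box input limits is therefore useful on some task against a ball-shaped disturbance.

## VI. Teams of Many Weak Agents

A large team can overpower a disturbance that masks each of its members. The disturbance can then switch between masking different groups, so it is not clear that separation should ever hold.

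### A. A Quorum Formula

An origin-symmetric *zonoid* is a set

$$Z=\Big\{\int\phi(\omega)\,\omega\,\mu(d\omega):|\phi|\le1\Big\},\qquad \sigma_Z(q)=\int|q\cdot\omega|\,\mu(d\omega),$$

where $\mu$ is a finite measure on the unit sphere and $\phi$ is measurable. Examples include ellipsoids, all symmetric planar convex bodies, and *zonotopes*, which are finite sums of segments [20]. Independent actuators with symmetric bounds generate zonotopes.

Split $\mathbb R^m$ into channels indexed by $j$. For zonoids $Z_j\neq\{0\}$ and strengths $c_{ij},\kappa_j\ge0$, suppose

$$U_i=\prod_jc_{ij}Z_j,\qquad D=\prod_j\kappa_jZ_j.\tag{11}$$

A shared load corresponds to one channel, and separate robots to one channel each. Call $\theta,\theta'$ *close* if the agents who can tell them apart are no stronger than the disturbance:

$$\sum_{i:\,s^i_\theta\ne s^i_{\theta'}}c_{ij}\le\kappa_j\quad\text{for every }j.\tag{12}$$

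**Theorem VI.1 (Quorum Formula).** *Assume (10) and (11). Let $\Theta$ be a compact metric space, with constant readings that are continuous in $\theta$ and with $h$ bounded and jointly continuous. Then*

$$\mathcal V(x_0)=\inf\{C_F(0,x_0):F\subseteq\Theta\text{ finite, nonempty, and pairwise close}\}.\tag{13}$$

*For finite $\Theta$, this also equals $\mathcal S(x_0)$.*

*Proof.* First let $\Theta$ be finite. We show that the confusable sets are exactly the pairwise close ones, and that $\eta_F=\eta$ for each of them.

Suppose $\theta,\theta'\in F$ violate (12) in channel $j$, with sum $\rho>\kappa_j$. Let $v$ be a point of largest norm in $Z_j$. In that channel, let each distinguishing agent play $c_{ij}v$ on the class of $\theta$ and $-c_{ij}v$ on the class of $\theta'$. Set all other inputs to zero. The two net inputs differ by $2\rho v\notin2\kappa_jZ_j$, so $F$ is not confusable. This is the elimination argument used to reconstruct data from noisy subset sums [21].

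Now let $F$ be pairwise close, and fix $a$ and $q$. We construct $w\in A_F(a)$ with $q\cdot w\le\eta(q)$. The channels can be treated separately, so we drop $j$ and put $c=\sum_ic_i$. Write

$$a^i(\theta)=c_i\int\phi^i_\theta(\omega)\,\omega\,\mu(d\omega),\qquad|\phi^i_\theta|\le1,$$

using the same function for all environments with the same reading $s^i_\theta$. Put $b_\theta=\sum_ic_i\phi^i_\theta$. Then $|b_\theta|\le c$, and (12) gives $|b_\theta-b_{\theta'}|\le2\kappa$ pointwise. Define

$$\beta(\omega)=\begin{cases}\max_{\theta\in F}b_\theta(\omega)-\kappa,&q\cdot\omega\ge0,\\ \min_{\theta\in F}b_\theta(\omega)+\kappa,&q\cdot\omega<0,\end{cases}\qquad w=\int\beta(\omega)\,\omega\,\mu(d\omega).$$

For each $\theta\in F$, we have $|\beta-b_\theta|\le\kappa$, so $w\in\bar a(\theta)+\kappa Z$. Moreover, $\beta(\omega)\,q\cdot\omega\le(c-\kappa)|q\cdot\omega|$. Integration gives

$$q\cdot w\le(c-\kappa)\sigma_Z(q)=\eta(q).$$

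Hence $F$ is confusable and $\eta_F=\eta$. Theorem V.2 proves the finite case.

For compact $\Theta$, restricting to a finite subset can only help the team. This gives "$\le$" in (13).

For the reverse inequality, partition the range of each reading into finitely many cells of diameter at most $1/k$. Consider the finite problem whose environments are the tuples of cells that occur. The constraint of a tuple is the infimum of $h_\theta$ over the environments producing it, and agent $i$ reads its own cell. A strategy for this problem keeps its guarantee in the original one. By the finite case,

$$\mathcal V(x_0)\ge C_{G_k}(0,x_0)$$

for some nonempty $G_k\subseteq\Theta$ whose tuples are pairwise close.

Along a subsequence, the closures of $G_k$ converge in Hausdorff distance to a compact set $G$. If two points of $G$ give agent $i$ different readings, their approximants eventually lie in different cells for that agent. Thus $G$ is pairwise close.

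On the reachable set, $h_{G_k}\to h_G$ uniformly, and $h_G$ is a uniform limit of functions $h_F$ with $F\subseteq G$ finite. Changing a constraint there by at most $\varepsilon$ changes the value by at most $\varepsilon$. This gives "$\ge$". ∎

For unit-strength agents on one channel, the formula has two simple consequences:

- If any two environments with different constraints are distinguished by more than $\kappa$ agents, the team guarantees as much as it would if $\theta$ were announced.
- If at most $\kappa$ agents have any knowledge, the team guarantees no more than it would if nobody had any.

### B. Necessity of the Geometry

Witsenhausen [22] proved that a convex polytope is a zonotope if and only if its support function satisfies Hlawka's inequality

$$\sum_{i=1}^3\sigma(q-q_i)\le\sigma(q)+\sum_{i=1}^3\sigma(q_i),\qquad q=q_1+q_2+q_3,\tag{14}$$

for all $q_1,q_2,q_3$.

**Theorem VI.2 (Separation Characterizes Zonotopes).** *Let $Z\ne\{0\}$ be an origin-symmetric convex polytope. Then $\mathcal V=\mathcal S$ on every task, for every additive team with finite $\Theta$, $U_i=c_iZ$, and $D=\kappa Z$, if and only if $Z$ is a zonotope.*

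*Proof.* Sufficiency is Theorem VI.1. If $Z$ is not a zonotope, choose $q_1,q_2,q_3$ violating (14) for $\sigma=\sigma_Z$. Take three agents with $U_i=Z$ and $D=2Z$. Let $\Theta=\{1,2,3\}$, and let agent $i$ know only whether $\theta=i$. Then $\eta=\sigma$, and the team can overpower the disturbance.

A prescription gives agent $i$ an input $v_i$ when $\theta=i$ and an input $v_i'$ otherwise. The point $\sum_iv_i'$ differs from $\bar a(\theta)$ by $v'_\theta-v_\theta\in2Z$. Hence $\Theta$ is confusable.

Choose $v_i\in Z$ to maximize $q_i\cdot v$, and $v_i'\in Z$ to maximize $(q-q_i)\cdot v$. Every $w\in A_\Theta(a)$ then satisfies

$$q\cdot w=\sum_\theta q_\theta\cdot w\ge\sum_\theta\big(q_\theta\cdot\bar a(\theta)-2\sigma(q_\theta)\big)=\sum_i\big(\sigma(q-q_i)-\sigma(q_i)\big)>\sigma(q).$$

Thus $\eta_\Theta(q)>\eta(q)$, and Theorem V.2 gives a task with $\mathcal V>\mathcal S$. ∎

In this construction $\Theta$ is pairwise close, so (13) fails as well. For a concrete case, let $Z$ be the unit $\ell_1$ ball in $\mathbb R^3$. The vectors $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$ make the left side of (14) equal to $6$ and the right side equal to $4$.

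## VII. Results for the Running Example

We return to the two-agent load with $x_0=(1,0)$. It shows that the gap between $\mathcal V$ and $\mathcal S$ can grow without bound.

**Inferring first fails.** Suppose agent 1 stops using its private knowledge at time $\tau$. The disturbance plays $d=-u^1$ until $\tau$, and $d=(-5,0)$ afterwards. Both environments produce the same trajectory, and

$$\min_\theta h_\theta(x(T))\le x_1(T)\le1+5\tau-T.$$

The load therefore hits the wall in some environment once $T>1+5\tau$. Taking $\tau=0$ gives $\mathcal S(x_0)\le1-T$.

**Continual demonstration succeeds.** Let agent 1 always push away from its wall, with $u^1=(0,4\theta)$. Agent 2 observes $v=\dot x-u^2$. Both walls remain possible only while

$$v_1^2+(|v_2|+4)^2\le25,$$

which implies $|v_1|\le3$ and $|v_2|\le1$.

During this time, agent 2 plays $(4,-4\operatorname{sign}x_2)$ with period $\Delta$. This gives $\dot x_1\ge1$ and $|x_2|=O(\Delta)$. If one wall is eliminated, agent 2 switches to $(4,4\theta)$ at its next decision time. From then on, $\dot h_\theta\ge12-5\sqrt2>0$.

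The strategy guarantees $1-O(\Delta)$ uniformly in $T$. Since the initial margin is $1$, we get $\mathcal V(x_0)=1$ for every horizon. Agent 2 may never learn which wall is present. It stays safe because concealing the demonstration reduces the disturbance's horizontal authority from $5$ to $3$.

## VIII. Conclusion

We characterized the maximal safe set of a team without communication, for finitely many environments, a finite horizon, and a commonly observed state. For additive inputs and static knowledge, the geometry of the input and disturbance sets decides whether a short inference phase suffices. For multiples of a common zonoid it does, and the answer reduces to a quorum rule and ordinary reachability.

The results concern arbitrarily fast sampling, and we prove no convergence rate. The number of information states grows at least exponentially with $|\Theta|$. Teams that observe only part of the state are not covered. We also leave open whether separation holds for non-polytopal bodies that satisfy (14) but are not zonoids.
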